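\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\m}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\fus}{\emph{fus}}
\newcommand{\vars}[1]{\mathtt{vars}(#1)}
\newcommand{\p}[1]{\mathit{#1}}

\title{Disjunctive Mappings that Rewrite Every Query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mapping is \fus{} if every union of conjunctive queries (UCQ) on its target can be rewritten into a UCQ on its source. All conjunctive mappings are \fus. Leclère, Mugnier and Pérution-Kihli left the case of disjunctive mappings open. We study it for constant-free rules and for queries that may contain constants. First, we show that recognizing \fus{} mappings is $\Pi^0_2$-hard, although mappings are nonrecursive. Hence no effective syntax captures them, even up to logical equivalence. Second, we characterize the \fus{} mappings among the linear mappings with \emph{tight} heads, in which frontier variables connected through existential variables also share an atom. This class contains all linear disjunctive datalog mappings and all source-to-target disjunctive inclusion dependencies. On this class, the characterization gives an algorithm that decides whether all queries are rewritable. Full proofs are in the appendix.
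\end{abstract}

\section{Introduction}

A schema mapping is a set of rules whose bodies are on a source schema and whose heads are on a disjoint target schema \cite{FKMP05}. A query on the target can be answered by \emph{rewriting} it into a query on the source. When the rules are conjunctive, every union of conjunctive queries (UCQ) has a rewriting that is again a UCQ. Disjunctive heads are needed to describe sources defined by unions \cite{DG98} and to invert mappings \cite{FKPT08}. With them, query answering can be coNP-hard in data complexity \cite{AD98}, and UCQ rewritings need not exist.

A mapping is usually written before its queries are known, so one would like a guarantee that covers all of them. Rule sets with this guarantee are called \emph{finite unification sets}, or \fus{} \cite{BLMS11}. Leclère, Mugnier and Pérution-Kihli \cite{LMP23} argue that this notion is of little use for disjunctive rules when the data may use every predicate. For mappings, where the data is confined to the source, they prove that the rewritability of a \emph{given} UCQ is undecidable. They close by suggesting that \fus{} may be more relevant for mappings, and leave its study open. The restriction to source data does make a difference.

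\begin{example}\label{ex-intro}
Consider the mapping
\begin{align*}
\p{person}(x)&\to \p{employee}(x)\lor \p{customer}(x),\\
\p{manages}(x,y)&\to \p{supervises}(x,y)\land \p{employee}(x)\land \p{employee}(y).
\end{align*}
If the data may contain target facts, the query ``some employee supervises a customer'' has no UCQ rewriting: it is entailed by arbitrarily long $\p{supervises}$-paths of persons leading from an employee to a customer. On source data, every UCQ is rewritable. This fails once $\p{employee}(y)$ is deleted from the second rule (see Example~\ref{ex-check}).
\end{example}

Known decision procedures for rewritability under disjunction handle one query at a time \cite{FKL19,BPR}. Testing queries one by one can refute \fus, but cannot confirm it. Studies that quantify over all queries concern ontologies whose data may use every predicate \cite{LW17,HLPW17}. We know of no earlier result on recognizing \fus{} disjunctive mappings.

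\medskip
We obtain two results, for rules without constants and queries with constants.
\begin{itemize}
\item Being \fus{} is $\Pi^0_2$-hard for disjunctive mappings (Theorem~\ref{th-hard}). In particular, no recursively enumerable class of \fus{} mappings contains an equivalent of each of them (Corollary~\ref{cor-syntax}).
\item Being \fus{} is decidable for linear mappings with tight heads (Definition~\ref{def-tight}). Such a mapping is \fus{} exactly when it has the \emph{meet property} and has no \emph{trap} (Theorem~\ref{th-main}). The first condition says that there is no real choice where unnamed source terms are linked in the target. The second says that the remaining choices do not propagate over unbounded distances.
\end{itemize}
The mappings of Theorem~\ref{th-hard} also have tight heads, so it is the shape of the rule bodies that separates the two results.

\section{Preliminaries}

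\paragraph{Generalities.}
A \emph{term} is a constant or a variable. A \emph{fact base} is a finite set of atoms, read as an existentially closed conjunction. A (Boolean) \emph{CQ} is a nonempty fact base and a \emph{UCQ} is a finite set of CQs. Queries may contain constants, which play the part of answer variables.

A \emph{structure} is a nonempty set of elements with a set of atoms on them. It is finite unless stated otherwise. Some elements may be constants, and a match of a query must fix its constants. A structure is \emph{$\Q$-free} if no CQ of $\Q$ maps to it. Two elements are \emph{neighbours} if they are equal or occur in a common atom. We write $H^r$ for the $r$-th direct power of $H$, and identify $H$ with its diagonal.

\paragraph{Mappings.}
Let $\mathcal S$ and $\mathcal T$ be disjoint finite sets of predicates. A \emph{mapping} $\m$ is a finite set of rules $B\to\exists\mathbf z_1 H_1\lor\dots\lor\exists\mathbf z_n H_n$, where $B$ is a conjunction of atoms on $\mathcal S$ and each $H_i$ is a conjunction of atoms on $\mathcal T$. Throughout the paper, rules contain no constants. The \emph{frontier} variables are those shared by body and head. A \emph{model} of a fact base $I$ on $\mathcal S$ is a structure $J$ on $\mathcal T$ such that $I\cup J$ satisfies $\m$. The chase with a mapping is finite, so $I,\m\models\Q$ iff $I$ has no $\Q$-free model.

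A \emph{piece} of a disjunct is a maximal set of its atoms connected through existential variables. Its \emph{arguments} are its frontier variables, and we read it as a formula in these variables.

\begin{definition}[Linear, tight]\label{def-tight}
A mapping is \emph{linear} if each body is a single atom. It is \emph{tight} if any two arguments of a piece occur together in some atom of that piece.
\end{definition}

Datalog heads are tight. So are heads with atomic disjuncts, as in disjunctive inclusion dependencies \cite{BMMP16}, and heads with at most one frontier variable. The head $\exists z\,(r(x,z)\land r(z,y))$ is not tight.

\paragraph{UCQ rewritability.}
A \emph{UCQ-$\mathcal S$-rewriting} of a UCQ $\Q$ on $\mathcal T$ is a UCQ $\Q'$ on $\mathcal S$ such that $I\models\Q'$ iff $I,\m\models\Q$, for every fact base $I$ on $\mathcal S$ \cite{LMP23}. The mapping is \fus{} if every UCQ on $\mathcal T$ has one. We use the following standard test.

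\begin{lemma}\label{lem-witness}
$\Q$ has a UCQ-$\mathcal S$-rewriting iff there is $N$ such that, whenever $I,\m\models\Q$, the same holds for a subset of $I$ with at most $N$ atoms.
\end{lemma}
\begin{proof}
Given a rewriting, let $N$ be the size of its largest CQ. Conversely, take all CQs on $\mathcal S$ with at most $N$ atoms and with constants from $\Q$ that entail $\Q$ together with $\m$. Other constants can be turned into variables without affecting entailment.
\end{proof}

\section{Can \emph{fus} Mappings be Recognized?}\label{sec-hard}

To encode a computation into the \fus{} property, we must keep \emph{every} query from exploiting the disjunctions of the encoding. Two observations make this possible. A disjunct without frontier acts as a negative constraint, since a query that tolerates it can ignore the rule. And a query cannot distinguish an isolated source term from a null, unless it names that term. So we can let every unnamed term switch itself off, except when a constant of the query forces it on.

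We use predicates $\p{Time}$, $\p{Succ}$ and $\p{Tok}$. A \emph{run} is a sequence $e_0,e_1,\dots$ with $\p{Succ}(e_i,e_{i+1})$ for all $i$. It \emph{uses} a set $C$ of tokens if each $e_i$ satisfies $\p{Tok}(e_i,c)$ for some $c\in C$.

\begin{lemma}\label{lem-clauses}
From a Turing machine $Z$ one can compute a finite set $\psi$ of function-free universal clauses, including
\begin{gather*}
\p{Succ}(x,y)\to\p{Time}(x)\land\p{Time}(y),\qquad \p{Tok}(x,c)\to\neg\p{Time}(c),\\
\p{Succ}(x,y)\land\p{Succ}(x,y')\to y=y',
\end{gather*}
such that:
\begin{enumerate}
\item if $Z$ halts on every input, then for each $m$ the runs that use $m$ tokens have bounded length, over all models of $\psi$;
\item otherwise, some infinite model of $\psi$ has an infinite run of distinct elements that uses finitely many tokens.
\end{enumerate}
\end{lemma}

Replace equality in $\psi$ by a predicate $\approx$, and add the clauses making it a congruence. The source predicates are $v$ (unary) and $g$ (ternary). The target predicates are $\p{Off}$ and, for each predicate $P$ of $\psi$, both $P$ and $\overline P$. The following Boolean CQs are called \emph{errors}:
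\begin{itemize}
\item $P(\mathbf x)\land\overline P(\mathbf x)$, as well as $P(\mathbf x)\land\p{Off}(x_i)$ and $\overline P(\mathbf x)\land\p{Off}(x_i)$;
\item for each clause, the conjunction of the negations of its literals, with $\neg P$ written $\overline P$.
\end{itemize}
Let $\p{Err}$ be their disjunction. The mapping $\m_Z$ has the following rules, with one rule (R2) for each $P$:
\begin{align}
v(x)&\to\exists z\,\p{Off}(z),\tag{R1}\\
v(x_1)\land\dots\land v(x_r)&\to\p{Off}(x_1)\lor\dots\lor\p{Off}(x_r)\lor P(\mathbf x)\lor\overline P(\mathbf x)\lor\p{Err},\tag{R2}\\
v(x)\land v(y)\land v(c)\land g(x,y,c)&\to\p{Off}(x)\lor\p{Off}(c)\lor\overline{\p{Tok}}(x,c)\lor\p{Succ}(x,y)\lor\p{Err}.\tag{R3}
\end{align}

\begin{theorem}\label{th-hard}
$\m_Z$ is \fus{} iff $Z$ halts on every input. Hence being \fus{} is $\Pi^0_2$-hard, already for tight mappings.
\end{theorem}
\begin{proof}(Sketch)
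A query with $m$ constants can force at most $m$ terms on. Rule (R3) then switches on further terms along runs, but never switches on a token. If $Z$ always halts, these runs are bounded, so finitely many target structures represent all the relevant models. Otherwise, a query that names enough tokens expresses reachability.
\end{proof}

\begin{corollary}\label{cor-syntax}
No recursively enumerable set of \fus{} mappings contains a logical equivalent of every \fus{} mapping.
\end{corollary}
\begin{proof}
A mapping implies a source-to-target rule iff each of the finitely many chase results of the frozen body satisfies the head. So equivalence of mappings is decidable, and such a set would make \fus{} recursively enumerable.
\end{proof}

\section{Tight Linear Mappings}\label{sec-linear}

In this section $\m$ is tight and linear. We introduce one source predicate for each original predicate and each pattern of equalities between its arguments. Then each source atom has pairwise distinct terms, and we call a finite set of such atoms an \emph{instance}. The heads of all the rules triggered by an atom can be combined into one disjunction of conjunctions of tight pieces.

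A \emph{choice} $\sigma$ for an instance $I$ selects one disjunct for each atom. The \emph{pieces of $\sigma$} are the pieces of these disjuncts, instantiated with terms of $I$. Giving them fresh nulls yields a structure $J_\sigma$, and $I,\m\models\Q$ iff no $J_\sigma$ is $\Q$-free. Two distinct terms are \emph{adjacent} in $\sigma$ if they are arguments of a common piece. A variable is \emph{linked} if it is adjacent to another variable.

An instance is \emph{over} a target structure $H$ if its constants are elements of $H$. A map $h:\vars I\to H$ \emph{realizes} $\sigma$ if it makes all the pieces of $\sigma$ true. Then $h$ is a \emph{solution} and $\sigma$ is \emph{feasible} in $H$. By tightness, $h$ sends adjacent terms to neighbours.

We refine solutions by recording what each variable may be attached to.

\begin{definition}[Marked solution]
A \emph{value} is an element of $H$ with one of three modes: \emph{public}, \emph{private} or \emph{anonymous}. Under an assignment of values to variables, an instantiated piece is \emph{permitted} if:
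\begin{itemize}
\item it is true in $H$;
\item when it has two or more variables as arguments, all of them are public;
\item when it has an anonymous variable as argument, it has no other argument.
\end{itemize}
The assignment \emph{satisfies} an atom if some disjunct for that atom has only permitted pieces. It is a \emph{marked solution} if it satisfies every atom.
\end{definition}

\begin{definition}[Meet property]
$\m$ has the \emph{meet property} if, for every instance $I$ over any $H$ and all marked solutions $g_0,g_1$, there is a marked solution in $H^2$ that gives each variable $x$ one of these values:
\begin{itemize}
\item the pair of the elements of $g_0(x)$ and $g_1(x)$, in public mode, provided both values are public;
\item the element of $g_0(x)$ or of $g_1(x)$, in private mode;
\item an anonymous value.
\end{itemize}
\end{definition}

Two marked solutions $g_0,g_1$ are \emph{compatible} if $g_0(x)=g_1(x)$ whenever both are public. We describe their mixtures by \emph{labels}. The label $i\in\{0,1\}$ gives $x$ the value $g_i(x)$. The other labels are the sets $p$ of one-argument pieces that hold together at some element of $H$. The label $p$ makes $x$ anonymous, and a one-argument piece on $x$ counts as true iff it belongs to $p$.

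\begin{definition}[Trap]
A \emph{trap} consists of an instance $I$ over $H$, both possibly infinite, compatible marked solutions $g_0,g_1$, and a set $S(x)$ of labels for each variable, such that:
\begin{itemize}
\item[(T1)] $0\in S(x)$ for every $x$;
\item[(T2)] $1\notin S(x_0)$ for some $x_0$;
\item[(T3)] for every $x$ and every label $\lambda\notin S(x)$, some atom containing $x$ is violated whenever $x$ has label $\lambda$ and each other variable $y$ has a label in $S(y)$.
\end{itemize}
\end{definition}

\begin{example}\label{ex-check}
The mapping of Example~\ref{ex-intro} has the meet property. A variable that shares a $\p{manages}$-atom with another variable is a public employee in both solutions, so it can take the pair. Any other variable can keep its element from $g_0$. There is no trap, because compatible solutions agree on all variables that share an atom with another variable.

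Now delete $\p{employee}(y)$. There is still no trap, but the meet property fails on $\{\p{manages}(x,y),\p{person}(y)\}$: let $y$ be only an employee in $g_0$ and only a customer in $g_1$.

Conversely, $r(x,y)\to t_1(x)\lor t_2(y)$ has the meet property, since no variable needs to be public. It has a trap on $\{r(x,y),r(y,x)\}$ with $H=\{t_1(a),t_2(b)\}$. Send both variables to $b$ in $g_0$ and to $a$ in $g_1$, privately, and let $S(x)=S(y)=\{0,\{t_2\}\}$.
\end{example}

\begin{theorem}\label{th-main}
A tight linear mapping is \fus{} iff it has the meet property and has no trap. It is decidable whether a tight linear mapping is \fus.
\end{theorem}

The core of the proof is the following statement: for a \fus{} mapping, the linked part of the target has a least version.

\begin{proposition}[Least choice]\label{prop-least}
Let $\m$ be tight, linear and \fus, and let an instance $I$ over $H$ have a solution. Then there is a feasible choice whose pieces that contain a linked variable are true under every solution of $I$ in $H$.
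\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th-main}](Sketch)
Traps are the models of a guarded negation sentence. So their existence is decidable, and finite traps suffice. Without traps, two solutions of a tree can be joined across a gap of computable width. This bounds the size of the obstructions to marked solutions, and makes the meet property a finite test.

For sufficiency, a large minimal instance entailing $\Q$ has many $\Q$-free solutions that each miss one atom. The meet property combines them on small subsets, and the bound on obstructions extends this to the whole instance.

For necessity, we prove Proposition~\ref{prop-least} by turning a counterexample into a query that detects odd cycles. Both conditions then follow by applying it to instances in which each atom has its own constants.
\end{proof}

\paragraph{Related work.}
Several tools come from constraint satisfaction with a fixed finite template: paths of solutions and tolerant powers from Larose, Loten and Tardif \cite{LLT07}, the connection between mixing and bounded obstructions from Brice\~no et al.\ \cite{BBDL21}, and sparse incomparability from Feder and Vardi \cite{FV98}. Here the template and the number of constants vary with the query, and the linked part of a solution need not map to any fixed finite template. The meet property is a relative of materializability \cite{LW17,HLPW17}, and those papers also hide computations from queries. Example~\ref{ex-intro} shows that \fus{} mappings need not be materializable: $\p{person}(a)$ entails a disjunction of two facts but neither of them.

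\section{Perspectives}

For disjunctive mappings, \fus{} admits no effective syntax in general, and it has an exact and decidable description in the tight linear case. We leave the following questions open.
\begin{enumerate}
\item Is \fus{} decidable for all linear mappings? Without tightness, a homomorphism can move each source term to a nearby null, and our proof of Proposition~\ref{prop-least} does not apply.
\item Is it decidable for datalog mappings, or for mappings with connected bodies? Theorem~\ref{th-hard} uses both existential variables and disconnected bodies.
\item What is the complexity of the problem in Theorem~\ref{th-main}?
\item What happens for Boolean queries without constants? Both of our results use constants in queries.
\end{enumerate}

\appendix
\section*{Appendix}

\section{Proofs of Section~\ref{sec-hard}}

\begin{proof}[Proof of Lemma~\ref{lem-clauses}]
Let $Z'$ be a deterministic machine whose right-infinite tape initially holds an infinite binary word. It looks for the first factor $10^j1$, and then simulates $Z$ on $j$, treating unvisited cells as blank. Let $\delta(a,b,c)$ be the next content of a cell holding $b$ between cells holding $a$ and $c$, where a content includes the state if the head is there. Let $\delta_0(b,c)$ do the same for the leftmost cell.

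Write $\p{Bit}_1(x)$ for $\p{One}(x)$ and $\p{Bit}_0(x)$ for its negation. Besides the clauses in the statement, $\psi$ says that $<$ and $\p{Gap}$ are transitive, and contains:
\begin{itemize}
\item $\p{Succ}(x,y)\to x<y$;
\item $\p{Succ}(x,y)\land\p{Bit}_0(x)\land\p{Bit}_0(y)\to\p{Gap}(x,y)$;
\item $\neg(\p{Gap}(x,y)\land\p{Tok}(x,c)\land\p{Tok}(y,c))$;
\item $\p{Time}(o)\land\p{Bit}_i(o)\to C_{(q_0,i)}(o,o,o)$, with $q_0$ the initial state;
\item $o<x\land\p{Bit}_i(x)\to C_i(o,o,x)$;
\item $\p{Succ}(t,t')\land\p{Succ}(x,y)\land\p{Succ}(y,z)\land C_a(o,t,x)\land C_b(o,t,y)\land C_c(o,t,z)\to C_{\delta(a,b,c)}(o,t',y)$;
\item $\p{Succ}(t,t')\land\p{Succ}(o,z)\land C_b(o,t,o)\land C_c(o,t,z)\to C_{\delta_0(b,c)}(o,t',o)$;
\item $\neg C_a(o,t,x)$ for each content $a$ with a halting state.
\end{itemize}

(1) Let $e_0,\dots,e_\ell$ use $m$ tokens. Its bits contain no $m+1$ consecutive zeros. Pad them with ones. On this word, $Z'$ halts within a number $B$ of steps that depends only on $m$. By induction on $t$, if $t+x\le\ell$ then $C_a(e_0,e_t,e_x)$ holds for the true content $a$ of cell $x$ at time $t$. Hence $\ell<2B$.

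(2) Let $Z$ diverge on $j$. Take $\mathbb N$ as the set of $\p{Time}$ elements, with its successor and order, and add tokens $c_0,\dots,c_j$. Let $\p{One}$ hold on the multiples of $j+1$, give $i$ the token $c_{i\bmod(j+1)}$, and take the least possible $\p{Gap}$. Let $C_a(o,o+t,o+x)$ describe the computation of $Z'$ on the suffix that starts at $o$. None of these computations halts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-hard}]
$(\Rightarrow)$ Suppose $Z$ diverges on some input. Take the run $e_0,e_1,\dots$ of Lemma~\ref{lem-clauses}(2), and let $c_1,\dots,c_m$ be its tokens. Regard them as constants, add constants $s,t$, and let $\Q$ be
\[
\p{Err}\lor\p{Off}(s)\lor\overline{\p{Time}}(s)\lor\p{Time}(t)\lor\bigvee_i\p{Off}(c_i)\lor\exists x\Big(\p{Time}(x)\land\bigwedge_i\overline{\p{Tok}}(x,c_i)\Big).
\]
Let $I_\ell$ contain $g(x_j,x_{j+1},c_i)$ for all $j<\ell$ and all $i$, where $x_0=s$ and $x_\ell=t$, and a $v$-atom on each term. In a $\Q$-free model, $\p{Time}(s)$ holds. Whenever $\p{Time}(x_j)$ holds, $x_j$ has some token $c_i$, so (R3) gives $\p{Succ}(x_j,x_{j+1})$, and then $\p{Time}(x_{j+1})$ holds. This leads to $\p{Time}(t)$. So $I_\ell,\m_Z\models\Q$.

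A subset with fewer than $\ell$ atoms has no $g$-atom from $x_j$ to $x_{j+1}$, for some $j$. On $x_0,\dots,x_j$ and the tokens, copy the complete diagram of $e_0,\dots,e_j,c_1,\dots,c_m$, and make the other terms $\p{Off}$. This is a $\Q$-free model of the subset. By Lemma~\ref{lem-witness}, $\m_Z$ is not \fus.

\smallskip
$(\Leftarrow)$ Suppose $Z$ always halts. Let $C$ be the set of constants of a UCQ $\Q$, with $|C|=m$, and treat all other constants as variables. If $E\cup\{\p{Off}(z)\}$ is $\Q$-free for some error $E$ and a fresh $z$, then it is a model of every fact base, and the empty UCQ is a rewriting. So assume that every $\Q$-free structure with an $\p{Off}$-atom is error-free.

A \emph{scenario} is a $\Q$-free structure $H$ with an $\p{Off}$-atom in which every tuple of \emph{active} (that is, non-$\p{Off}$) elements satisfies $P$ or $\overline P$, for each $P$. Its active part, modulo $\approx$, satisfies $\psi$.

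Fix a fact base $I$, and consider only those $g$-atoms whose three terms have $v$-atoms. A \emph{derivation} in $H$ starts with an active $x_0=e_0\in C$. It may go from $(x_i,e_i)$ to $(x_{i+1},e_{i+1})$ if, for some $c\in C$, we have $g(x_i,x_{i+1},c)$ in $I$, and $\p{Tok}(e_i,c)$ and $\p{Succ}(e_i,e_{i+1})$ in $H$. It \emph{sends} its last $x_i$ to its last $e_i$. By Lemma~\ref{lem-clauses}(1), derivations have length at most some $B$ that depends only on $m$. We say that $I$ \emph{conflicts} with $H$ if one of the following holds:
\begin{enumerate}
\item $v(c)\in I$ for some $c\in C$ that is not in $H$;
\item an inactive constant of $C$ is sent somewhere, or a term is sent to two elements not related by $\approx$;
\item $x$ is sent to $e$, some $g(x,y,c)$ has $c\in C$ and $\p{Tok}(e,c)$, and $e$ has no successor.
\end{enumerate}

\emph{If $I$ does not conflict with $H$, it has a $\Q$-free model.} Define $f$ on the terms with a $v$-atom. It is the identity on $C$. It maps any other term to an element to which that term is sent, if there is one, and to an $\p{Off}$ element otherwise. Pull $H$ back along $f$ and add a fresh $\p{Off}$ element. The result maps to $H$ and satisfies (R1) and (R2). For (R3), consider $g(x,y,c)$ with $\p{Tok}(f(x),f(c))$. Then $f(c)$ is active and is not a $\p{Time}$ element, so $c\in C$. Also $x$ is sent to $f(x)$. As (3) fails, $y$ is sent to a successor $e$ of $f(x)$. As (2) fails, $f(y)\approx e$. Hence $\p{Succ}(f(x),f(y))$.

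\emph{If $I$ has a $v$-atom and a $\Q$-free model, it does not conflict with some scenario of at most $m(B+2)+1$ elements.} Restrict the model to the terms with a $v$-atom and one $\p{Off}$ element. This is a scenario. By (R3), functionality of $\p{Succ}$ and induction, it sends $x$ to $e$ only if $x\approx e$, so there is no conflict. The $\approx$-class of $e_i$ in a derivation is determined by $x_0$ and $i$. Keep only the elements of $C$, one $\p{Off}$ element, and a representative of each of the at most $m(B+1)$ classes reached. There is still no conflict, since each successor required by (3) has a representative.

Thus $I,\m_Z\models\Q$ iff $I$ has a $v$-atom and conflicts with each of finitely many scenarios. Each conflict is witnessed by at most $8(B+1)$ atoms and persists in supersets. Lemma~\ref{lem-witness} applies.

Finally, halting on every input is $\Pi^0_2$-complete. The mapping $\m_Z$ is tight because each of its pieces is a single atom or has no argument.
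\end{proof}

\section{Proofs of Section~\ref{sec-linear}}

Let $\m$ be tight and linear, and let $k\ge1$ bound the arity of the source predicates. The \emph{incidence graph} of an instance joins each atom to its variables; constants are ignored. We use two published results.
\begin{itemize}
\item \emph{Guarded negation} \cite{BCS15}. GNFO is built from atoms and equalities by $\land$, $\lor$, $\exists$, and negations $\alpha\land\neg\varphi$ where the atom $\alpha$ contains all free variables of $\varphi$. Satisfiability is decidable for GNFO, and every satisfiable sentence has a finite model.
\item \emph{Sparse incomparability} \cite{FV98}. For every finite relational structure $A$ and all $D,g$, there is a finite $A'$ of girth greater than $g$ that maps to $A$, and such that $A$ and $A'$ map to the same structures with at most $D$ elements.
\end{itemize}

\subsection{Mappings without traps}

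A \emph{$d$-trap} is defined like a trap, except that it comes with sets of variables $X_0,\dots,X_d$, with $x_0\in X_0$. Condition (T3) is required only for $x\in X_j$ with $j<d$, and the other variables of the witnessing atom must lie in $X_{j+1}$.

\begin{lemma}\label{lem-gnfo}
It is decidable whether $\m$ has a trap. If it has one, it has a finite one. If it has none, one can compute $d\ge1$ such that it has no $d$-trap.
\end{lemma}
\begin{proof}
A \emph{sort} $s$ consists of two modes and a set $S$ that contains $0$ and whose other members are $1$ or sets of one-argument pieces. We extend the target signature as follows. A fact $\p{Var}_s(x,e_0,e_1)$ stands for a variable of sort $s$ whose elements under $g_0,g_1$ are $e_0,e_1$. For each source predicate, and each way of declaring its positions to be constants or variables of given sorts, there is a predicate $\p{At}$. It has one argument per constant and three per variable.

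The statement ``$p$ is a label'' is an existential positive sentence. The statement ``these are labels and they satisfy the atom'' is an existential positive formula in the arguments of $\p{At}$. We require that each $\p{At}$-fact has distinct constants and distinct first components for its variables, has the corresponding $\p{Var}$-facts, and is satisfied by the all-$0$ and all-$1$ labellings. We also require compatibility, (T2) and (T3). Every negation applies to a sentence or is guarded by a $\p{Var}$- or $\p{At}$-atom, so this is a GNFO sentence. Each trap gives a model, and each model gives a trap, which is finite if the model is. This proves the first two claims.

Additional predicates for the sets $X_j$ describe $d$-traps in the same way. If there are $d$-traps for all $d$, compactness gives a model with sets $X_j$ for all $j\in\mathbb N$. Its restriction to the variables in $\bigcup_jX_j$ is a trap. So if there is no trap, testing $d=1,2,\dots$ terminates.
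\end{proof}

\begin{lemma}[Bounded obstructions]\label{lem-obstr}
Suppose $\m$ has no trap. From $s$ one can compute $N(s)$ with the following property. Let $I$ be an instance over any $H$, and give each variable a list of at most $s$ values, of which at most one is public. Call a subset of $I$ \emph{solvable} if it has a marked solution whose values are listed or anonymous. If every subset of at most $N(s)$ atoms is solvable, then so is $I$.
\end{lemma}
\begin{proof}
Take $d$ from Lemma~\ref{lem-gnfo}. We first show how to mix solutions. Let $g_0,g_1$ be compatible marked solutions of an instance whose incidence graph is a tree, rooted at a variable $x$. The \emph{level} of a variable is the number of atoms between it and $x$. Let $S(y)=\{0\}$ at levels $d$ and beyond. Working upwards, let $S(y)$ consist of the labels $\lambda$ such that each child atom of $y$ is satisfied by $\lambda$ together with some labels from the sets of its other variables. Then $0\in S(y)$ for all $y$. If $1\notin S(x)$, this is a $d$-trap. So some satisfying labelling has label $1$ at $x$ and label $0$ from level $d$ on.

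Anonymous values that satisfy the same one-argument pieces are interchangeable. So each variable has essentially at most $D=s+2^w$ values, where $w$ is the number of such pieces. Solvability is then a homomorphism problem with a target of size $D$, using one relation for each atom of $I$.

Suppose $I$ is unsolvable. We may assume its atoms without variables are satisfied. Sparse incomparability gives an unsolvable instance $I'$ that maps to $I$, with the inherited lists, and whose incidence graph has girth greater than $4d+3$. Pass to a minimal unsolvable subset of $I'$, and fix an atom $\alpha$ in it. The atoms at distance at most $2d$ from $\alpha$ form a tree with their variables.

Suppose some atom $\beta$ lies outside this tree. Let $g_0$ solve $I'\setminus\{\alpha\}$ and let $g_1$ solve $I'\setminus\{\beta\}$. They are compatible, as each list has at most one public value. Mix them on the branch of the tree below each variable of $\alpha$, and use $g_0$ elsewhere. This solves $I'$, a contradiction.

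So $I'$ is this tree. Each value of a variable is excluded by one of the branches at that variable. By minimality, each variable occurs in at most $D$ atoms. Hence $I'$ has at most $N(s)=(kD+1)^d$ atoms, and its image in $I$ is unsolvable.
\end{proof}

\begin{proposition}\label{prop-suff}
If $\m$ has the meet property and no trap, then it is \fus.
\end{proposition}
\begin{proof}
We first iterate the meet property. Given solutions $h_1,\dots,h_j$ of an instance in $H$, there is a marked solution in $H^j$ in which every public $x$ has the element $(h_1(x),\dots,h_j(x))$. For $j=1$, make all variables public. For the next step, apply the meet property in $H^j$ to this marked solution and to $h_{j+1}$, taken public on the diagonal. Then project $H^j\times H^j$ onto $H^{j+1}$.

Let $\Q$ have constants $C$ and CQs of at most $q$ atoms. Treat other constants as variables. The \emph{type} of an element $a$ records which pieces are true with $a$ as one argument and constants of $C$ as the others. Let $s-1$ bound the number of types, and put $N=N(s)$ and $r=qN+1$. We bound the size of a minimal $I$ with $I,\m\models\Q$.

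For each $\alpha\in I$, some choice for $I\setminus\{\alpha\}$ gives a $\Q$-free structure. If $I$ is large enough, then $r$ of these structures, for distinct atoms $\alpha_1,\dots,\alpha_r$, satisfy the same CQs with at most $q$ atoms and constants in $C$. Let $H$ be their union, disjoint outside $C$. It is $\Q$-free: a match splits into parts that share only constants, and each part can be moved into the first structure. So there are maps $h_i:\vars I\to H$ such that $h_i$ is a solution of $I\setminus\{\alpha_i\}$.

Let $U$ have the elements of $H^r$, and all atoms that hold in $H$ in all but at most $N$ coordinates. As $r>qN$, a match of $\Q$ in $U$ would project to a match in $H$. So $U$ is $\Q$-free. The list of a variable $x$ contains the public value $(h_1(x),\dots,h_r(x))$ and one private diagonal value for each type that occurs in $H$.

Let $I_0\subseteq I$ have at most $N$ atoms. All but at most $N$ of the $h_i$ solve $I_0$. Take their iterated meet. Give each public variable its listed public value, and each other variable the listed private value with the type of its first coordinate. This is a marked solution of $I_0$ in $U$. Indeed, witnesses for pieces on public variables can be extended arbitrarily in the missing coordinates, and the other pieces hold on the diagonal.

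By Lemma~\ref{lem-obstr}, $I$ has a solution in $U$. This contradicts $I,\m\models\Q$. So minimal instances have bounded size, and Lemma~\ref{lem-witness} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-least}}

In this subsection and the next, $\m$ is \fus. A structure $H'\supseteq H$ is an \emph{$n$-extension} of $H$ if every set of at most $n$ atoms of $H'$ maps to $H$ by a homomorphism that fixes the elements of $H$. We use the \fus{} hypothesis only through the next lemma.

\begin{lemma}\label{lem-path}
Fix $H$ and $n$.
\begin{enumerate}
\item Let $C$ be a finite set of constants, each interpreted by an element of $H$. There is $N$ such that an instance with constants in $C$ has a solution in some $n$-extension of $H$ whenever its subsets of at most $N$ atoms have solutions in $H$.
\item Let $h,h'$ be solutions of $I$ in $H$. In some $n$-extension there is a sequence $h=h_0,\dots,h_r=h'$ such that, for each $j<r$, every map sending each $x$ to $h_j(x)$ or $h_{j+1}(x)$ is a solution.
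\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\Q$ consist of the CQs with at most $n$ atoms and constants in $C$ that are false in $H$. Take $N$ from Lemma~\ref{lem-witness}. A subset with a solution in $H$ does not entail $\Q$, so the instance has a choice $\sigma$ with $J_\sigma$ $\Q$-free. Add to $H$ a copy of $J_\sigma$ in which each constant is replaced by its interpretation.

(2) Use layers of terms $(x,j)$, for $0\le j\le r$. Take each atom of $I$ with its variables placed, in all possible ways, in two consecutive layers. Make the first and last layers constants, interpreted by $h$ and $h'$. The set of constants does not depend on $r$. For $r>2N+1$, a subset of at most $N$ atoms misses an inner layer, and is solved by $h$ below that layer and $h'$ above it. Now apply (1).
\end{proof}

We prove a stronger statement, in which certain constants count as variables for the purpose of linking. These are the constants whose role a variable can be forced to play.

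\begin{definition}[Soft element]
A \emph{tag} for $a\in H$ is an instance over $H$ with one variable $y$, such that $y\mapsto a$ is a solution and $y$ is adjacent to a constant in every feasible choice. The element $a$ is \emph{soft} if it has a tag and there are an element $a'$ with a tag and an instance over $H$ with two variables $y,z$, called a \emph{connector}, such that $(a,a')$ is a solution and $y,z$ are adjacent in every choice that it realizes.
\end{definition}

Soft elements remain soft in $n$-extensions for large $n$. A \emph{frame} $(H,I,Y)$ consists of an instance $I$ over $H$ that has a solution, and a set $Y$ of soft elements.

In a choice, adjacency splits the variables into connected classes. A \emph{component} is the set of pieces that contain a variable of one class. It is \emph{anchored} if one of its pieces has an argument in $Y$. It is \emph{loose} if it is not anchored and has at least two variables. It is \emph{visible} in either case.

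A choice $\tau$ \emph{entails} a set of pieces if they are true in $H\cup J_\tau$, with each term standing for itself. Write $\sigma\preceq\tau$ if $\tau$ entails all visible components of $\sigma$. A feasible $\sigma$ is \emph{least} if $\sigma\preceq\tau$ for all feasible $\tau$. It is \emph{thrifty} if every feasible choice entails its anchored components. We use the following fact.
\begin{itemize}
\item[(F)] Let a feasible $\tau$ entail a visible component $K$. Then each adjacency of $K$ that involves a variable holds in $\tau$. So the variables of $K$ lie in one visible component $K'$ of $\tau$, which is anchored if $K$ is. Moreover, $K$ is true in the union of $H$ and the atoms of $K'$.
\end{itemize}
The first claim is tightness. For the last, map the other pieces of $\tau$ into $H$. In particular, $\preceq$ is transitive on feasible choices.

We show that every frame has a least choice. Proposition~\ref{prop-least} is the case $Y=\emptyset$, since a solution that realizes $\tau$ extends to a homomorphism from $H\cup J_\tau$ to $H$.

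\begin{lemma}\label{lem-thrifty}
Every frame has a thrifty choice.
\end{lemma}
\begin{proof}
Suppose not. For feasible $\tau$, let $A(\tau)$ be the set of anchored components of feasible choices that $\tau$ entails. None of these sets is least under inclusion. Pick $\tau_1,\tau_2$ whose sets $A_1,A_2$ are distinct and minimal, with $|A_1\cup A_2|$ as small as possible. Pick $F_1\in A_1\setminus A_2$ and $F_2\in A_2\setminus A_1$, and let $y_i\in Y$ be an argument in $F_i$. We claim:
\begin{itemize}
\item[($*$)] If all anchored components of a feasible $\sigma$ lie in $A_1\cup A_2$, then $\sigma$ entails $F_1$ or $F_2$.
\end{itemize}
Indeed, (F) gives $A(\sigma)\subseteq A_1\cup A_2$. If $A(\sigma)$ contained neither, a minimal set $A\subseteq A(\sigma)$ would differ from $A_1$, and $A\cup A_1$ would be smaller than $A_1\cup A_2$.

\smallskip\noindent\emph{Construction.}
Take a finite covering, of girth greater than $8$, of the complete bipartite graph between $\vars I$ and a set of size $2|\vars I|+1$. Call the nodes above $\vars I$ \emph{vertices} and the others \emph{blocks}. Each block $b$ is joined to exactly one vertex $b(x)$ above each variable $x$. There are more than twice as many blocks as vertices.

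For $p$ a multiple of $3$, the instance $W_p$ consists of the following \emph{copies}, where $v\in\mathbb Z_p$:
\begin{itemize}
\item for each block $b$, a copy $I_{v,b}$ of $I$, in which a variable $x$ becomes $(v,b(x))$ and each $y\in Y$ becomes a variable $y_{v,b}$; these copies form \emph{gadget} $v$;
\item for each $y\in Y$ and blocks $b,b'$, a new \emph{bridge} variable $z$ and two copies of the connector of $y$, on $(y_{v,b},z)$ and on $(y_{v+1,b'},z)$;
\item two copies of the appropriate tag on each $y_{v,b}$ and on each bridge variable.
\end{itemize}
Each copy has its own fresh constants, except that copies that differ by shifting $v$ by a multiple of $3$ share theirs.

In $W_3$, the graph joining copies to their variables has girth greater than $8$. Indeed, a cycle without bridges stays in one gadget. Any other cycle uses at least two bridges, each contributing four edges, and no two bridges have the same ends.

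On $W_6$, choose $\tau_1$ in the odd gadgets and $\tau_2$ in the even ones. On connectors and tags, take choices realized by the elements in their definitions. Let $J$ be the resulting structure. There is a homomorphism $\pi:J\to H$ that sends constants to their originals, $y_{v,b}$ to $y$, and bridge variables to the corresponding $a'$.

A subset of $W_p$ with fewer than $p$ atoms misses all bridges between some two consecutive gadgets. It therefore maps to $W_6$, fixing constants, and has a solution in $J$. Apply Lemma~\ref{lem-path}(1) to $J$, with $n$ large and independent of $p$. For some odd $p$ we obtain a choice $\rho$ for $W_p$ and, for each $v$, a map $\eta_v$ that realizes $\rho$ in $J$ on gadgets $v$ and $v+1$, the bridges between them, and their tags. We derive a $2$-colouring of the odd cycle $\mathbb Z_p$.

\smallskip\noindent\emph{Locating the variables.}
Fix one such map $\eta$. A variable is \emph{fixed} if $\eta$ sends it to a variable of $W_6$ with the same image in $W_3$. Each element of $J$ lies in certain copies of $W_3$. Neighbours share a copy, and only variables lie in more than one.

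On a copy of a tag, $\rho$ is feasible in $H$ through $\pi\eta$, so the variable is adjacent to a constant of that copy. The image of a tagged variable thus lies in both of its tag copies. Hence all $y_{v,b}$ and all bridge variables are fixed. By the definition of connectors, each bridge variable is then adjacent to both of its ends. Consequently:
\begin{itemize}
\item[($**$)] For all $y,b,b'$, the map $\eta_v$ sends $y_{v,b}$ and $y_{v+1,b'}$ into consecutive gadgets of $W_6$.
\end{itemize}

Suppose a vertex variable $\xi$ is adjacent to fixed variables $f,f'$ in two different blocks. In $W_3$, the image of $\xi$ shares a copy with $f$ and a copy with $f'$. As the girth exceeds $8$, $\xi$ is fixed. So a variable that is not fixed is adjacent to a fixed one in at most one block. By counting, gadget $v$ has a block $b_v$ in which this happens for neither $\eta_{v-1}$ nor $\eta_v$.

\smallskip\noindent\emph{The colouring.}
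Let $\sigma_v$ be the choice for $I$ that $\rho$ makes on $I_{v,b_v}$, and let $\eta\in\{\eta_{v-1},\eta_v\}$. Then $\sigma_v$ is feasible in $H$ through $\pi\eta$. Let $K$ be an anchored component of $\sigma_v$. All the variables of its copy are fixed. Being connected, they are sent into a single gadget $w$ of $W_6$. Let $\tau_i$ be the choice made there. Map $J$ to $H\cup J_{\tau_i}$ by sending the vertex variables and nulls of gadget $w$ to their originals, and using $\pi$ elsewhere. This shows $K\in A_i$.

By ($*$), $\sigma_v$ entails some $F_i$. Give $v$ the colour $i$. The component of $\sigma_v$ that (F) associates with $F_i$ has $y_i$ as an argument. It is not in $A_{3-i}$, since $F_i$ is not. So both $\eta_{v-1}$ and $\eta_v$ send $(y_i)_{v,b_v}$ into a gadget with choice $\tau_i$. By ($**$), $v$ and $v+1$ have different colours. This is impossible for odd $p$.
\end{proof}

\begin{lemma}
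Every frame has a least choice.
\end{lemma}
\begin{proof}
A variable is \emph{floating} if, in some feasible choice, it lies in no anchored component. Take a counterexample $(H,I,Y)$ with the fewest floating variables.

Among the thrifty choices with the fewest adjacent pairs of variables, let $\sigma$ be $\preceq$-minimal. By (F), a feasible $\rho\preceq\sigma$ is thrifty and has no further adjacent pairs, so it satisfies $\sigma\preceq\rho$. Since $\sigma$ is not least, some feasible $\tau$ fails to entail a loose component $K$ of $\sigma$.

Add to $H$ a copy of $J_\tau$ that shares only constants with $H$. The result retracts onto $H$. It contains a solution that makes $K$ true and one that makes $K$ false. Apply Lemma~\ref{lem-path}(2), with $n$ at least the number of atoms produced by any choice for $I$ or for the tags and connectors of $Y$. Change one variable at a time along the resulting sequence. We get an $n$-extension $H'$ of $H$ and solutions $h,h'$ in $H'$ that differ at one variable, with $K$ true under $h$ and false under $h'$.

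As $K$ has at least two variables, one of them, $y$, satisfies $h(y)=h'(y)=a$. Let $g$ agree with $h$ on the variables of $K$, and with a realization of $\sigma$ elsewhere. Then $g$ realizes $\sigma$ in $H'$.

\smallskip\noindent\emph{A tree attached to $a$.}
A \emph{cell} is a fresh copy of $H'\cup J_\sigma$. Its \emph{nodes} are the copies of the variables of $K$, and the \emph{kind} of a node is its original. Start with $a$ as a node of kind $y$ and depth $0$. To each node of depth $j<\ell$, attach two new cells by identifying it with their nodes of the same kind. Their other nodes have depth $j+1$. Choose $\ell$ so that $\ell-1$ exceeds the number of terms in any piece.

Let $H''$ be the union of $H'$ and all cells. It retracts onto $H'$ by means of $g$, so it is an $n$-extension of $H$. Each cell contains a copy of each term of $I$, which we call its \emph{place} in that cell.
\begin{itemize}
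\item[($\dagger$)] Let $\rho$ be a choice for $I$ whose pieces are true in $H''$ when each term is at its place in a given cell, except possibly one variable of $K$ that is adjacent to nothing in $\rho$. Then $\rho$ and $\sigma$ have the same adjacent pairs of variables. In particular, the exception cannot occur.
\end{itemize}
To see this, note that $\rho$ is feasible in $H$, by retraction and the choice of $n$. Distinct elements of a cell are neighbours only through atoms of that cell. So each adjacency of $\rho$ that involves a variable holds in $\sigma$, and the anchored components of $\rho$ avoid $K$. Map $H''$ to $H'\cup J_\sigma$ by sending the variables and nulls of this cell outside $K$ to their originals, and retracting everything else. The anchored components of $\rho$ are thus true in $H'\cup J_\sigma$, and hence in $H\cup J_\sigma$. By (F), $\rho$ is thrifty. The minimality of $\sigma$ gives ($\dagger$).

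Each node of depth $\ell$ is soft in $H''$. Indeed, place $I$ in its cell and regard all terms as constants. By ($\dagger$), turning any one node into a variable gives a tag for it, and turning two adjacent nodes into variables gives a connector.

\smallskip\noindent\emph{A frame with fewer floating variables.}
Let $I''$ consist of $I$ and a copy of $I$ in each cell. In these copies, the root is replaced by the variable $y$ and the nodes of depths $1,\dots,\ell-1$ by fresh variables. All other terms are constants of $H''$. Let $Y''$ consist of $Y$ and the nodes of depth $\ell$. Both $g$ and $h'$ extend to solutions of $I''$, by sending node variables to their places. So $(H'',I'',Y'')$ is a frame.

Consider a feasible choice for $I''$ and a realization of it. By induction from the leaves, each node variable, including $y$, is at its place. Indeed, by ($\dagger$), it is adjacent to another term in each of its two child cells, and its place is the only common neighbour of two such terms. By ($\dagger$) again, it is adjacent to a deeper node. So all node variables are anchored.

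The restriction of the choice to $I$ is feasible in $H$, so the variables that were not floating remain so. Since $y$ was floating, the new frame has fewer floating variables. It therefore has a least choice $\rho''$.

\smallskip\noindent\emph{Contradiction.}
Let $\rho$ be the restriction of $\rho''$ to $I$, and let $\sigma''$ use $\sigma$ on $I$ and in every cell. A piece of a visible component of $\rho$ belongs to a visible component of $\rho''$. So it has a match in $H''\cup J_{\sigma''}$. For some $j$ with $0<j<\ell$, this match uses no node variable of depth $j$.

Map the match to $H'\cup J_\sigma$ as follows. Retract $H''$, and keep the pieces on $I$. In cells attached at depth less than $j$, send the copies of $K$ in $J_{\sigma''}$ to $K$. Send all other pieces of $\sigma''$ into $H'$ by $g$. These prescriptions disagree only on the node variables of depth $j$. So the piece is true in $H'\cup J_\sigma$, and hence in $H\cup J_\sigma$.

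Thus $\rho\preceq\sigma$, and so $\sigma\preceq\rho$. By (F), $K$ follows from $H$ and a visible component of $\rho$. As $\rho''$ is least, that component is true in $H''$ under the extension of $h'$. Retracting onto $H'$, we find that $K$ is true under $h'$, a contradiction.
\end{proof}

\subsection{Necessity of the two conditions}

Proposition~\ref{prop-least} says nothing about unlinked variables. To control them, we replicate the instance and give each atom its own constants.

Fix a finite instance $I$ over $H$ with marked solutions $g_0,g_1$. A \emph{constraint} is an atom of $I$ in which some variables, possibly none, are \emph{frozen} to the label $0$ or $1$. Let $X$ be $\vars I$ with two dummy elements added. Let $D$ be three plus the number of sets of one-argument pieces, and let $t>kD^k$. An \emph{index} is a map $b:X\to\{1,\dots,t\}$.

For a constraint $\gamma$, an index $b$ and a variable $x$ of $\gamma$, put $\hat x=(x,b(x))$ if $x$ is not frozen, and $\hat x=(x,\gamma,b)$ if it is. We build a structure $\hat H$ that projects to $H$. It contains a copy $H_{\gamma,b}$ of $H$ for each pair $(\gamma,b)$, and elements $\hat x^0,\hat x^1$ that project to the elements of $g_0(x),g_1(x)$. Its atoms are those that project to atoms of $H$ and lie within one of the following \emph{groups}, where $x$ ranges over the variables of $\gamma$:
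\begin{itemize}
\item $H_{\gamma,b}$ with all the $\hat x^i$ such that $g_i(x)$ is public;
\item $H_{\gamma,b}$ with a single $\hat x^i$ such that $g_i(x)$ is private;
\item a single $\hat x^i$ such that $g_i(x)$ is anonymous, with a further copy of $H$ of its own.
\end{itemize}
The \emph{lifted atom} $\gamma_b$ is obtained from $\gamma$ by replacing each constant by its copy in $H_{\gamma,b}$, each variable frozen to $i$ by the constant $\hat x^i$, and each other variable by the variable $\hat x$. We have:
\begin{itemize}
\item[(K)] Give each variable $x$ of $\gamma$ a label $i(x)\in\{0,1\}$, respecting the frozen ones. A piece for $\gamma_b$ is true in $\hat H$ at the elements $\hat x^{i(x)}$ iff the corresponding piece for $\gamma$ is permitted under these labels.
\end{itemize}
Indeed, a permitted piece lifts into one group. Conversely, a true piece projects to $H$, and by tightness any two of its arguments share a group. In particular, $\hat g_i:\hat x\mapsto\hat x^i$ solves $\gamma_b$ whenever the label $i$ on the unfrozen variables satisfies $\gamma$.

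A \emph{system} $T$ is a finite set of constraints in which each unfrozen variable $x$ has been given a layer $j$, and is written $(x,j)$. Lifting each of them with every index gives an instance $\hat T$ over $\hat H$, with variables $(x,j,l)$.

Let $\rho$ be a choice for $\hat T$. Suppose each unlinked variable $\xi$ has an element $e(\xi)\in\hat H$ at which all its pieces are true. We colour $\xi=(x,j,l)$ as follows:
\begin{itemize}
\item by ``linked'', if it is linked;
\item by $i$, if it is unlinked and $e(\xi)=(x,l)^i$;
\item otherwise, by the set of one-argument pieces true at $e(\xi)$, which is a label.
\end{itemize}
Give $(x,j)$ a most frequent colour among the $(x,j,l)$.

\begin{lemma}\label{lem-index}
Each constraint of $T$ has an index such that, in the lifted atom, every variable $(x,j,l)$ has the colour of $(x,j)$, and no variable coloured by a set is adjacent to a constant.
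\end{lemma}
\begin{proof}
At least $t^{|X|}/D^k$ indices satisfy the first requirement. Let $\xi=(x,j,l)$ be coloured by a set and adjacent to a constant of $\gamma_b$. Then $b(x)=l$, and $e(\xi)$ is a neighbour of that constant. So either $e(\xi)$ was created for $(\gamma,b)$ alone, or $e(\xi)=(y,b(y))^i$ for some $y\ne x$. Thus $\xi$ excludes at most $t^{|X|-2}$ indices. There are at most $kt$ variables $\xi$ to consider, and $kt^{|X|-1}<t^{|X|}/D^k$.
\end{proof}

\begin{proposition}\label{prop-nec}
If $\m$ is \fus, then it has the meet property and no trap.
\end{proposition}
\begin{proof}
\emph{Meet property.} Take $T=I$, with one layer and nothing frozen. Then $\hat g_0,\hat g_1$ solve $\hat T$. Take $\rho$ from Proposition~\ref{prop-least}, and take $e$ from a realization of $\rho$.

A linked variable lies in a piece with two variables that is true under both $\hat g_i$. By (K), its original is public in both $g_i$. Give $x$ the public pair if its colour is ``linked'', the private element of $g_i(x)$ if its colour is $i$, and an anonymous element satisfying $p$ if its colour is $p$.

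For each atom, use the disjunct that $\rho$ chooses at the index given by Lemma~\ref{lem-index}. Its pieces on linked variables are true under $g_0$ and $g_1$, and hence in $H^2$. Its other pieces project to permitted pieces on the diagonal. This is the required marked solution.

\smallskip
\emph{No trap.} By Lemma~\ref{lem-gnfo}, it suffices to exclude a finite trap $(I,H,g_0,g_1,S)$. Let $T_\ell$ have layers $0,\dots,\ell$ and the following constraints:
\begin{itemize}
\item each atom with one variable in layer $0$ and the others frozen to $0$;
\item each atom with its variables placed, in any way, in two consecutive layers;
\item the atom given by (T3) for $x_0$ and the label $1$, with $x_0$ frozen to $1$ and the other variables in layer $\ell$.
\end{itemize}
No labelling satisfies $T_\ell$. Indeed, (T1) and (T3) force each $(x,j)$ to have a label in $S(x)$, by induction on $j$, and then the last constraint fails. We now build a satisfying labelling.

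The number of atoms of $\hat T_\ell$ that contain a given variable has a bound independent of $\ell$. Let $n$ exceed the number of target atoms that so many source atoms can produce. Apply Lemma~\ref{lem-path}(2) to $\hat g_0$ and $\hat g_1$, as solutions of the lift of $I$. We get a sequence of length $r$ in an $n$-extension $\hat H'$ of $\hat H$.

Put $\ell=2r+2$. Then $\hat T_\ell$ has two solutions in $\hat H'$. One follows the sequence and equals $\hat g_1$ from layer $r$ on. The other equals $\hat g_0$ up to layer $r+2$ and then follows the sequence.

Take $\rho$ from Proposition~\ref{prop-least} for $\hat T_\ell$ over $\hat H'$. By the choice of $n$, its pieces without variables are true in $\hat H$, and elements $e(\xi)\in\hat H$ exist. The atoms around a linked variable $(x,j,l)$ lie in layers $j-1,j,j+1$. On these layers, one of the two solutions equals a single $\hat g_i$. So all the pieces of this variable are true under $\hat g_i$ in $\hat H'$, and hence in $\hat H$. By (K), $g_i$ is public on $x$ and on the other variables of these pieces.

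If $(x,j)$ has the colour ``linked'', give it a label $i$ such that $g_i(x)$ is public. By compatibility, its value does not depend on which such $i$ we take. Give every other $(x,j)$ its colour as label.

For each constraint, use the disjunct that $\rho$ chooses at the index given by Lemma~\ref{lem-index}. A piece on a variable labelled by a set $p$ has no other argument and belongs to $p$. Every other piece is permitted by (K). So the labelling satisfies $T_\ell$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}

The equivalence is given by Propositions~\ref{prop-suff} and~\ref{prop-nec}. To decide it, first test for a trap using Lemma~\ref{lem-gnfo}, and reject if there is one.

Suppose there is none. The meet property asks for a marked solution in $H^2$ with lists of at most three values, of which at most one is public. By Lemma~\ref{lem-obstr}, it suffices to check instances with at most $N(3)$ atoms. Up to renaming, there are finitely many such instances, and finitely many ways to assign modes in $g_0$ and $g_1$.

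Fix one such instance and assignment of modes. Regard the constants and the elements of $g_0(x),g_1(x)$ as free variables. A piece is true in $H^2$ iff both of its projections are true in $H$. So the hypothesis and the conclusion of the meet property are both existential positive formulas about $H$, without equalities. The implication between them holds for all $H$ iff it holds on the canonical structures of the finitely many disjuncts of the hypothesis, which can be checked. \qed

\end{document}
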